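\documentclass[1p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Conv}{\textup{Conv}}

\begin{document}
\begin{frontmatter}
\title{Universality of teaching sets of $k$-threshold functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A $\{0,1\}$-valued function on an integer cube is $k$-threshold if its $1$-valued points are the solutions of $k$ linear inequalities.
Its teaching number is the least number of points whose values distinguish it from all other $k$-threshold functions.
We fix a lattice polytope $P\subset\R^d$ and study its characteristic function on the cube $\{-n,\dots,n\}^d$ as $n$ grows.
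We show that this problem is universal when $d$ and $k$ are allowed to be large.
For every family $H_n$ of $q$-partite hypergraphs defined by a polynomial equation in $n$ and in integers between $0$ and $n$, there are $d$, $k$ and $P$ for which the teaching number equals the vertex cover number of $H_n$ up to an error $O(n^2)$.
Up to the same error, the possible numbers of essential points are exactly the functions that count projections of the solutions of such equations.
For suitable fixed $d$ and $k$, no algorithm can tell from $P$ whether the teaching number is $\Theta(n^2)$ or $\Theta(n^3)$.
For one fixed pair $(P,k)$, comparing the teaching number with a given bound is NEXP-complete when $n$ is written in binary.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $Q_n^d=\{-n,\dots,n\}^d$. This cube is a translate of the usual domain $E_{2n+1}^d=\{0,\dots,2n\}^d$.
For $f:Q_n^d\to\{0,1\}$ put $M_1(f)=f^{-1}(1)$.
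The function $f$ is \emph{$k$-threshold} if there are real affine functions $\ell_1,\dots,\ell_k$ with
$$
M_1(f)=\{x\in Q_n^d:\ \ell_1(x)\ge 0,\dots,\ell_k(x)\ge 0\}.
$$
For $k=1$ it is called \emph{threshold}.

A set $T\subseteq Q_n^d$ is a \emph{teaching set} of a $k$-threshold function $f$ if every other $k$-threshold function differs from $f$ somewhere on $T$.
The least cardinality of such a set is the \emph{teaching number} of $f$.
In Angluin's model of learning with membership queries \cite{Angluin}, a learner cannot identify $f$ before it has queried a teaching set.
A point is \emph{essential} for $f$ if changing the value of $f$ at this point alone gives a $k$-threshold function.
Essential points belong to every teaching set.

For threshold functions the essential points themselves form a teaching set \cite{ABS,SZ}, and for fixed $d\ge2$ their largest possible number is $\Theta(\log^{d-2}n)$ \cite{SZ,CZ}.
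Zamaraeva \cite{Zam} took up the case $k\ge2$.
She proved that the essential points still form a teaching set if the number of inequalities is unrestricted, and that in the plane this set has $\Theta(n^2)$ or $O(n)$ elements.
She also found that for a fixed $k\geq 2$ the essential points may fail to determine the function, so that minimal teaching sets are not unique.
Further bounds for $d=k=2$ were given in \cite{Zam2}.

These results lead to the question of how teaching sets are structured, and how large they can be, for fixed $k$ in higher dimensions.
We study it for a single polytope.
Let $P\subset\R^d$ be a polytope with integer vertices, and let $f_{P,n}$ be its characteristic function on $Q_n^d$.
Call the pair $(P,k)$ \emph{admissible} if $f_{P,n}$ is $k$-threshold for all large $n$.
Then $\sigma_k(P,n)$ denotes the teaching number of $f_{P,n}$, and $s_k(P,n)$ denotes the number of its essential points.
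For example, both are $\Theta(n^d)$ if $P$ is a point and $d,k\ge2$ \cite{Zam}.

Let $p(n,x_1,\dots,x_q,y)$ be a polynomial with integer coefficients, where each $x_\nu$ is a tuple of $u\ge1$ variables and $y$ is a tuple of $u'$ variables.
Define a hypergraph $H_n(p)$ on the vertex set $\{1,\dots,q\}\times\{0,\dots,n\}^u$ by declaring $\{(1,x_1),\dots,(q,x_q)\}$ an edge if
\begin{equation}\label{eq:p}
p(n,x_1,\dots,x_q,y)=0\quad\text{for some } y\in\{0,\dots,n\}^{u'}.
\end{equation}
Let $\tau(H_n(p))$ be the least number of vertices that meet all edges.
For $q=1$ this is the number of tuples $x_1$ satisfying (\ref{eq:p}), and we call it a \emph{Diophantine counting function} of $n$.

Our main result (Theorem \ref{th:main}) is that for every $p$ one can construct an admissible pair $(P,k)$ such that, for all large $n$,
$$
\tau(H_n(p))\ \le\ \sigma_k(P,n)\ \le\ \tau(H_n(p))+O(n^2).
$$
From it we obtain the following.
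\begin{itemize}
\item Up to $O(n^2)$, the functions $s_k(P,n)$, taken over all admissible pairs in all dimensions, are exactly the Diophantine counting functions (Theorem \ref{th:ess}). Every rational growth exponent $\alpha\ge2$ occurs, and so does $(3+\sqrt5)/2$.
\item For some fixed $d$ and $k$, the order of growth of $\sigma_k(P,n)$ cannot be computed from $P$ (Theorem \ref{th:undec}).
\item For some fixed $P$ and $k$, deciding whether $\sigma_k(P,n)\le B$, with $n$ and $B$ in binary, is NEXP-complete (Theorem \ref{th:nexp}).
\end{itemize}
The dimensions we use are large, and $k$ is chosen together with $P$.
We make no claim about small $d$ or $k$, or about the class in which the number of inequalities is unrestricted.

Finding a smallest teaching set is NP-hard when an arbitrary concept class is part of the input \cite{SM}, and teaching problems for infinite classes given by programs can be undecidable \cite{BGZ,Caro}.
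Here the class is a standard geometric one and carries no information about the instance.
The least $k$ for which $(P,k)$ is admissible was studied by Averkov, Hojny and Schymura \cite{AHS} as a variant of the relaxation complexity of Kaibel and Weltge \cite{KW}.
We borrow three devices from that area: hiding sets \cite{KW}, Jeroslow's use of the even and odd vertices of the Boolean cube \cite{Jer}, and a halving argument of Averkov and Schymura \cite{AS}.
Encoding arithmetic by incidences of hyperplanes goes back to von Staudt and underlies Mn\"ev's universality theorem \cite{Mnev}.
Our task is to make such an encoding work over the integers, and to enforce it on every competing function with only $O(n^2)$ points.

Section 2 translates (\ref{eq:p}) into a list of linear systems and shows that the list tolerates perturbations of its coefficients.
Section 3 builds the polytope and proves the main theorem.
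Section 4 contains the consequences, and Section 5 lists open problems.
We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and maximum norms, and $e_j$ for the standard unit vectors.

\section{Polynomial equations and linear tests}

\subsection{Elementary systems}

An \emph{elementary system} $\Sigma$ in unknowns $a_1,\dots,a_s$ consists of equations
$$
a_l=a_i+a_j,\qquad a_l=a_ia_j,\qquad a_l=a_i+c\quad(c\in\Z).
$$
An \emph{$n$-solution} is an integer solution with $a_1=n-3$ and $1\le a_j\le n-3$ for all $j$.
For a list $I$ of indices, $a_I$ is the corresponding list of values.

\begin{lemma}\label{lem:elem}
Given $p$, one can compute an elementary system $\Sigma$ and lists $I_1,\dots,I_q$ of $r=4u+1$ indices, each beginning with $1$, with the following property.
For all large $n$ there is an injection $\chi:\{0,\dots,n\}^u\to\{1,\dots,n-3\}^r$ such that:
\begin{enumerate}
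\item[(i)] for every $n$-solution $a$ there is an edge $\{(\nu,x_\nu)\}_{\nu\le q}$ of $H_n(p)$ with $a_{I_\nu}=\chi(x_\nu)$ for all $\nu$;
\item[(ii)] every edge arises in this way from an $n$-solution whose entries are all at least $\lfloor (n-3)^{1/3}\rfloor$.
\end{enumerate}
If $q,u,u'$ and a bound on the degree of $p$ are fixed, only the constants $c$ depend on $p$.
\end{lemma}
\begin{proof}
We compute in base $b=\lfloor(n-3)^{1/3}\rfloor$. For large $n$ we have $n<b^4$.
Regard $b\ge1$, $\xi_0$ and $\xi_1$ as variables, substitute $n=b^3+\xi_1b+\xi_0+3$, and require $0\le \xi_1b+\xi_0\le 3b^2+3b$. This forces the stated value of $b$.
Write each coordinate of $x_1,\dots,x_q,y$ with four digits.
Require that the digits lie in $[0,b-1]$, that the coordinates are at most $n$, and that $p=0$.
Replace each inequality $A\ge0$ by an equation expressing $A$ as a sum of four squares of new numbers, again written with digits.
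Replace each coefficient $c$ of $p$, including the zero ones, by a variable $\xi$ with the equation $\xi=c$.

Call the variables other than $b$ \emph{short}.
Every integer solution with $b\ge1$ describes an edge of $H_n(p)$.
For large $n$ every edge is described by a solution whose short variables are $O(b)$.
The next two steps preserve both facts.

First, while one of these equations has a monomial divisible by a product $\xi\xi'$ of short variables, replace this product by $\xi''b+\xi'''$, and record separately the equation $\xi\xi'=\xi''b+\xi'''$.
In the end each original equation reads $\sum_{j=0}^l A_jb^j=0$, with $A_j$ affine in the short variables.
Second, replace such an equation by
$$
A_0=b\gamma_1,\quad A_1+\gamma_1=b\gamma_2,\quad\dots,\quad A_l+\gamma_l=0,
$$
with new short variables $\gamma_j$.
All equations now have degree at most two.
For large $n$ the short variables can be taken in $[-Lb,Lb]$, where the integer $L$ does not depend on the coefficients of $p$.

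Use $\xi+(L+1)b$ as an unknown in place of each short variable $\xi$.
An equation $\xi=c$ becomes one elementary equation once $(L+1)b$ has been computed.
Write each other equation as $A^+=A^-$, and write $\xi_1b+\xi_0=B^+-B^-$, where $A^\pm$ and $B^\pm$ have degree at most two, have nonnegative coefficients, and contain the monomial $b$.
Evaluate these polynomials by elementary equations, adding the constant term last.
For the solutions chosen above, all intermediate values lie between $b$ and $O(b^2)$.
Finally, compute $b^3$ and add unknowns $a_1,b'$ with $a_1=b'+B^+$ and $b^3=b'+B^-$.
These equations say that $a_1=n-3$, and for large $n$ the chosen solutions have all entries in $[b,n-3]$.
Let $I_\nu$ list $a_1$ and the shifted digits of $x_\nu$, and let $\chi(x_\nu)$ be the list of their values.
\end{proof}

\subsection{Tests and their perturbations}

From now on $y=(y_0,\dots,y_r)$, $Y_n=\{-n,\dots,n\}^{r+1}$ and $\eta=1/(20(r+1))$.
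We use the \emph{constant forms}
$$
y_\beta\ \ (0\le\beta\le r),\qquad y_\beta-y_1\ \ (2\le\beta\le r),\qquad y_3-y_1-y_2,
$$
and, for $1\le j\le s$, the \emph{variable forms}
$$
y_\beta-a_jy_0\ \ (1\le\beta\le r),\qquad y_2-a_jy_1 .
$$
The coordinate written first is the \emph{pivot} of the form.
Each form $\varphi$ has two \emph{sides}, $\varphi$ and $-\varphi$.
We index the sides by $i$ and denote them by $\varphi_i$.

A \emph{test} is a system of inequalities $\varphi_i(y)+c\ge0$ in which each side occurs at most once.
For an integer $c$, the \emph{bracket} $[\varphi\ge c]$ means $\varphi\ge c-\frac12$, the bracket $[\varphi\le c]$ means $\varphi\le c+\frac12$, and $[\varphi=c]$ means both.
A line containing $[\varphi\ne c]$ stands for two tests, one with $[\varphi\ge c+1]$ and one with $[\varphi\le c-1]$.

For every form $\varphi$ with pivot $y_\beta$, and every $j\neq\beta$, there is a \emph{strip test}
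$$
\eta\le\varphi(y)\le1-\eta,\qquad [y_\gamma=0]\quad(\gamma\ne\beta,j).
$$
Each of the following tests also contains $[y_0=1]$, and $[y_\gamma=0]$ for every coordinate that does not appear in its line.
\begin{enumerate}
\item[(C1)] For all $j$ and $\beta\ge2$: $[y_1-a_jy_0=0]$, $[y_\beta-y_1=0]$, $[y_\beta-a_jy_0\ne0]$.
\item[(C2)] For all $j$: $[y_2-a_1y_0=0]$, $[y_2-y_1=0]$, $[y_1-a_jy_0\le-1]$.
\item[(C3)] For all $j$: $[y_1=1]$, $[y_2-a_jy_0=0]$, $[y_2-a_jy_1\ne0]$.
\item[(C4)] $[y_1-a_1y_0\ge4]$.
\item[(E1)] For an equation $a_l=a_i+a_j$: $[y_1-a_iy_0=0]$, $[y_3-a_ly_0=0]$, $[y_3-y_1-y_2=0]$, $[y_2-a_jy_0\ne0]$.
\item[(E2)] For an equation $a_l=a_ia_j$: $[y_1-a_iy_0=0]$, $[y_2-a_ly_0=0]$, $[y_2-a_jy_1\ne0]$.
\item[(E3)] For an equation $a_l=a_i+c$: $[y_1-a_iy_0=0]$, $[y_2-a_ly_0=0]$, $[y_2-y_1\ne c]$.
\item[(O)] For $\nu=1,\dots,q$: $[y_\beta-a_{I_\nu(\beta)}y_0=3]$ for all $\beta=1,\dots,r$.
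\end{enumerate}
The $q$ tests (O) are the \emph{outputs}. All the other tests are \emph{checks}.
We repeat a strip test, if necessary, so that there are at least $3\cdot2^{r+1}$ checks.

In each check, the equalities $[\varphi=c]$ with constant $\varphi$ confine an integer point $y$ to an affine subspace of dimension at most two.
We call this subspace the \emph{plane} of the check.
Write $y^\nu(a)=(1,a_{I_\nu(1)}+3,\dots,a_{I_\nu(r)}+3)$.
Inspection of the list gives the following.

\begin{lemma}\label{lem:exact}
If $a$ is an $n$-solution, then no check has a solution in $Y_n$, and the only solution of the $\nu$-th output in $Y_n$ is $y^\nu(a)$.
If $a=(2n,\dots,2n)$, then no check and no output has a solution in $Y_n$.
\end{lemma}

A \emph{perturbation} of the tests replaces each side $\varphi_i$ by a real linear form $\tilde\varphi_i$, the same in all tests, and changes the constant of each inequality by less than $\eta/2$.
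The pivot coefficient of $\varphi_i$ is kept.
The symbol $a_j$, if present, is replaced by an arbitrary real number that is at least $1$, called the \emph{slope} of the side.
Each remaining coefficient, zero or not, changes by less than $\eta$.
No relation between the slopes of different sides is assumed.

\begin{proposition}\label{prop:rigid}
Let $n$ be large, and consider a perturbation in which no check has a solution that lies in $Y_n$ and in the plane of that check.
Then no check has a solution in $Y_n$.
Moreover, either no output has a solution in $Y_n$, or there is an $n$-solution $a$ such that, for each $\nu$, the only solution of the $\nu$-th output in $Y_n$ is $y^\nu(a)$.
\end{proposition}
\begin{proof}
Let $\varphi$ be a form with pivot $y_\beta$. Write its perturbed sides as $\varphi^+$ and $-\varphi^-$.
Its strip test for the coordinate $j$ contains inequalities $\varphi^+\ge\eta_1$ and $\varphi^-\le1-\eta_2$ with $0<\eta_1,\eta_2<2\eta$.
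Let $y\in Y_n$ lie in the plane of this test, with $|y_\beta|\le n-1$.
Suppose that the four points $\pm y$, $e_\beta\pm y$ satisfy the perturbed brackets of the test. Then
\begin{equation}\label{eq:step}
\min_\pm|\varphi^\pm(y)|\le\tfrac12\quad\Longrightarrow\quad\max_\pm|\varphi^\pm(y)|<2\eta .
\end{equation}
Indeed, if $|\varphi^+(y)|\le\frac12$, then both points $e_\beta\pm y$ satisfy the first inequality. So they violate the second, and $|\varphi^-(y)|<\eta_2$.
If $|\varphi^-(y)|\le\frac12$, then both points $\pm y$ satisfy the second inequality. So they violate the first, and $|\varphi^+(y)|<\eta_1$.

\emph{Coordinate forms.}
Fix $j$. We show by induction on $b\le n$ that $|\varphi^\pm(be_j)|<2\eta$ for all the forms $\varphi=y_\beta$ with $\beta\ne j$.
This holds for $b=1$.
If it holds for $b$, the values at $(b+1)e_j$ are less than $3\eta$ in absolute value.
The brackets needed for (\ref{eq:step}) are then satisfied, and (\ref{eq:step}) completes the step.
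Hence $|\varphi^\pm(y)-y_\beta|<2r\eta$ on $Y_n$.
So on $Y_n$ the perturbed brackets of coordinate forms are equivalent to the original ones, and the hypothesis on brackets in (\ref{eq:step}) always holds.

\emph{General forms.}
Call $\varphi$ \emph{tame} if it is constant or if one of its two slopes is at most $n-\frac32$.
In the second case choose an integer in $[1,n-2]$ within $\frac12$ of that slope, and call it the \emph{value} of $\varphi$.
Let $\hat\varphi=y_\beta+\sum_{j\ne\beta}u_jy_j$ be $\varphi$ with its value substituted.
Put $U_j=\max(1,|u_j|)$.
Apply (\ref{eq:step}) successively to the points $b(e_j-u_je_\beta)$ for $b=1,\dots,\lfloor(n-1)/U_j\rfloor$.
The last $b$ is at least $n/(2U_j)$, so the $j$-th coefficients of $\varphi^\pm$ differ from $u_j$ by less than $4\eta U_j/n$.
At most one $U_j$ exceeds $1$, and for it $U_j|y_j|\le n+|\hat\varphi(y)|$ on $Y_n$. Therefore
$$
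|\varphi^\pm(y)-\hat\varphi(y)|\le 4r\eta+4\eta|\hat\varphi(y)|/n\qquad(y\in Y_n).
$$
Let $\delta\ge\frac12$ be the distance from $\hat\varphi(y)$ to the half-integer bound of a bracket.
For large $n$ we have $|\hat\varphi(y)|\le n+\delta$.
So the total error in this bracket is at most $4(r+1)\eta+4\eta\delta/n+\eta/2<\delta$.
Thus, on $Y_n$, every perturbed bracket of a tame form is equivalent to the exact bracket for $\hat\varphi$.
In particular, a solution of a check in $Y_n$ must lie in its plane. This proves the first claim.

Let $\varphi=y_\beta-a_jy_\alpha$ be a form that is not tame.
The estimate for its zero coefficients still holds, so $\varphi^\pm(y)<y_\beta-n+1.7$ whenever $y\in Y_n$ and $y_\alpha=1$.
At such a point the perturbed bracket $[\varphi\ge3]$ fails. If also $y_\beta\le n-3$, then the perturbed bracket $[\varphi\le-1]$ holds.

\emph{Outputs.}
Suppose some output has a solution in $Y_n$.
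Since $I_\nu(1)=1$, the form $y_1-a_1y_0$ is tame and has value at most $n-3$.
The point $e_0+ne_1$ does not solve (C4), so this value is $n-3$.
The point $e_0+(n-3)(e_1+e_2)$ solves neither (C1) nor (C2).
By (C1), the form $y_2-a_1y_0$ is tame with value $n-3$.
By (C2), every form $y_1-a_jy_0$ is then tame with value at most $n-3$. Denote this value by $a_j$.

Apply (C1) to $e_0+a_j(e_1+e_\beta)$, and then (C3) to $e_0+e_1+a_je_2$.
This shows that every form containing the $j$-th unknown is tame with value $a_j$.
Now all brackets are exact.
Applying (E1) to $(1,a_i,a_l-a_i,a_l,0,\dots,0)$, and (E2), (E3) to $(1,a_i,a_l,0,\dots,0)$, we see that $a$ satisfies $\Sigma$.
So $a$ is an $n$-solution, and the outputs have the stated solutions.
\end{proof}

\section{Teaching sets of a polytope built from the tests}

We now place the tests in parallel affine subspaces of one space, so that each side is represented by a single inequality.

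\subsection{The polytope}

For each side $i$ add to the list of tests one more entry, without inequalities, called the \emph{home} of $i$.
Number all entries $t=1,\dots,m$. Put
$$
\lambda_{it}=\begin{cases}-1,& t\text{ is the home of } i;\\ 0,& i\text{ occurs in the test } t;\\ 2,&\text{otherwise.}\end{cases}
$$
If $i$ occurs in $t$, let its inequality be $\varphi_i(y)+c_{it}\ge0$. Otherwise put $c_{it}=0$.

Let $d=m+r+3$. We write points of $\R^d$ as $(z,x)$, where $z\in\R^m$ and $x=(w,y)\in\R^2\times\R^{r+1}$. Put
$$
\lambda_i(z)=\sum_t\lambda_{it}z_t,\qquad c_i(z)=\sum_tc_{it}z_t,\qquad h(z)=\sum_tz_t-1 .
$$
The test $t$ will appear on the subspace $z=e_t$, $w=0$.

Let $U$ be the set of vertices of $\{0,1\}^m$ of even weight at least $2$, and let $V$ be the set of those of odd weight at least $3$.
Put $U'=U\cup\{2e_1,\dots,2e_m\}$. For $v\in V$ let
$$
\Delta_v(z)=\sum_{t:\,v_t=0}z_t+\sum_{t:\,v_t=1}(1-z_t).
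$$
On $\{0,1\}^m$ this is the Hamming distance from $v$. We have $\Delta_v\ge1$ on $U'$ and $\Delta_v(e_t)\ge2$.

\begin{lemma}\label{lem:base}
\begin{enumerate}
\item[(i)] If $z\in\Z^m$ has $\ell_1$-distance $\xi$ from $\{0,1\}^m$, then $\Delta_v(z)\le3-\xi/2$ for some $v\in V$.
\item[(ii)] If $z\in\Z^m$ and $\Delta_v(z)\ge1$ for all $v\in V$, then $z\in U'$, or $z=e_t$ for some $t$, or $h(z)<0$ and $|z|_1\le2$.
\item[(iii)] If two vertices of $\{0,1\}^m$ have distance at least $2$ and total weight at least $4$, then their midpoint lies in $\Conv(U)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar z$ be the vertex nearest to $z$, and let $\xi_t=|z_t-\bar z_t|$.
If $v$ is obtained from $\bar z$ by changing the coordinates in a set $S$, then $\Delta_v(z)=|S|-\xi+2\sum_{t\in S}\xi_t$.
Put $b=0,1,2,3$ according as $\bar z\in V$, $\bar z\in U$, $\bar z$ has weight one, or $\bar z=0$.
There is a set of at least $m-2\ge 12$ coordinates, any $b$ of which can serve as $S$.
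Choosing those with the smallest $\xi_t$ gives (i).

In (ii) we therefore have $\xi\le4$. So $S$ can avoid all $t$ with $\xi_t\ne0$, and $\xi\le b-1$.
This leaves $z\in U$ for $b=1$, $z\in\{e_t,2e_t,e_t-e_{t'}\}$ for $b=2$, and $z\le0$ with $|z|_1\le2$ for $b=3$.

In (iii) the midpoint is the average of the even vertices of the smallest face containing both vertices.
This suffices unless the face contains $0$.
In that case its dimension is at least $4$, and the midpoint lies between the average of its vertices of weight $2$ and the average of its vertices of largest even weight.
\end{proof}

Let $J$ be the disjoint union of the set of sides and the set $V$, and let $k=|J|$.
We choose nonzero integer vectors $N_j$, $j\in J$, in the $x$-space, with distinct directions $\bar N_j=N_j/|N_j|$, as follows.

For a side $i$, the vector $N_i$ is a primitive vector of the $w$-plane, and $N_i'$ completes it to a basis of $\Z^2$.
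Four of the $N_i$ are $(\pm5,\pm6)$. We call these four sides the \emph{guards}.

For $v\in V$, the vector $N_v$ lies in the $y$-space.
Label each $t$ by an element of the group $\{\pm1\}^{r+1}$, using each element at least three times.
We require that the sign vector of $N_v$ is the product of the labels of all $t$ with $v_t=1$.
For every $z\in U'$, the vectors $N_v$ with $\Delta_v(z)=1$ then meet all open orthants of the $y$-space.

Fix $\varepsilon>0$ such that $1$ and all $c_{it}$ are integer multiples of $\varepsilon$, and $2\varepsilon(2+|c_{it}|)<\eta/2$ for all $i,t$.
Then choose integers $C$, $D$, $K$ in this order, each large in terms of the data before it.
All the requirements on them made below are effective.
Let $R_j$ be $K\bar N_j$ with its coordinates rounded down. With $\lambda_v=0$ for $v\in V$, define
\begin{align*}
\Lambda_j(z,x)&=N_j\cdot(h(z)R_j-x)+\lambda_j(z)&&(j\in J),\\
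\mu_i(z,x)&=N_i'\cdot(h(z)R_i-x)&&(i\text{ a side}),\\
\psi_i(z,x)&=\varphi_i(y)+c_i(z)+\varepsilon\mu_i(z,x)&&(i\text{ a side}).
\end{align*}
For each side $i$, the functions $(z,\Lambda_i,\mu_i,y)$ form a system of affine coordinates on $\Z^d$.
For a guard, $K\le N_i\cdot R_i\le9K$. For every $w$, some guard has $N_i\cdot w\ge5|w|_1$.

Let $X$ be the set of integer points $(z,x)$ with $z\in U'$ such that
\begin{itemize}
\item for each $v\in V$, either $\Delta_v(z)>1$ or $\Lambda_v\ge0$;
\item for each side $i$, either $\Lambda_i>0$, or $\Lambda_i=0$ and $\psi_i\ge0$ for all sufficiently large $a_1,\dots,a_s$.
\end{itemize}
The first condition bounds $y$, and the inequalities $\Lambda_i\ge0$ for the guards bound $w$. So $X$ is finite.
We put $P=\Conv(X)$.

\begin{proposition}\label{prop:complete}
There is a number $a_0$ with the following property.
Let $X\subseteq Q_n^d$ and $a_1,\dots,a_s\ge a_0$. Then there is a $k$-threshold function $g$ with
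$$
M_1(g)=X\cup\{(e_t,0,y):\ t\text{ is a check or an output, and } y\in Y_n\text{ solves } t\}.
$$
\end{proposition}
\begin{proof}
Take the $k$ inequalities
$$
M(\Delta_v-1)+\Lambda_v\ge0\quad(v\in V),\qquad M\Lambda_i+\psi_i\ge0\quad(i\text{ a side}).
$$
Choose $M$ so large that on $Q_n^d$ the first summand decides the sign whenever it is nonzero.
A solution has all $\Delta_v\ge1$ and all $\Lambda_i\ge0$, so Lemma \ref{lem:base}(ii) applies.

For $z\in U'$ the solutions lie in a finite set that does not depend on $a$ or $n$.
For large $a_0$ they are exactly the points of $X$.

Otherwise $h(z)\le0$, and some guard gives $K|h(z)|+5|w|_1\le\lambda_i(z)\le4$.
Hence $z=e_t$ and $w=0$.
There $\Delta_v\ge2$, $\Lambda_i=\lambda_{it}$ and $\mu_i=0$.
So there is no solution if $t$ is a home, and otherwise the inequalities reduce to the test $t$.
\end{proof}

Taking $a=(2n,\dots,2n)$ and using Lemma \ref{lem:exact}, we see that $P\cap\Z^d=X$ and that $(P,k)$ is admissible.

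For $j\in J$, a \emph{$j$-point} is an integer point $(z,x)$ with $z\in U$ and $|x-Kh(z)\bar N_j|\le D$.
We take $C\ge\max_j|N_j|_\infty$ and choose $D$, independently of $K$, so that for $z\in U$:
\begin{itemize}
\item the integer points with $|\Lambda_i|,|\mu_i|,|y|_\infty\le C$ are $i$-points;
\item the integer points with $|x-h(z)R_v|_\infty\le C$ are $v$-points.
\end{itemize}
In particular, there is an $i$-point outside $X$ over every $z\in U$, and a $v$-point outside $X$ over every neighbour $z$ of $v$.

\begin{lemma}\label{lem:mid}
If $K$ is large, then every $j$-point has $\Lambda_{j'}>0$ for all $j'\ne j$, and $X\supseteq U'\times\{0,1\}^{r+3}$.
Moreover, $P$ contains the midpoint of each of the following pairs:
\begin{enumerate}
\item[(i)] a $j$-point and a $j'$-point, where $j\ne j'$;
\item[(ii)] a $j$-point $(z,x)$ and $(v,0)$, where $v\in V$ is not a neighbour of $z$;
\item[(iii)] $(o,x)$ and $(o',x')$, where $o\ne o'$ are vertices of odd weight, at least one of them lies in $V$, and $|x+x'|_\infty\le1$.
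\end{enumerate}
\end{lemma}
\begin{proof}
In this proof the implied constants do not depend on $K$.
For $z\in U'$ we have $1\le h(z)<m$ and $\Lambda_j=|N_j|(Kh(z)-\bar N_j\cdot x)+O(1)$.
This gives the first two claims.
It also shows that $X$ contains the integer points with $z\in U$ and $|x|\le Kh(z)-O(1)$.
By convexity, for some $D'=O(1)$,
$$
P\supseteq\{(z,x)\in\R^d:\ z\in\Conv(U),\ |x|\le(K-D')h(z)\}.
$$
In all three cases the $z$-part of the midpoint lies in $\Conv(U)$; for (ii) and (iii) this is Lemma \ref{lem:base}(iii).
The bound on the $x$-part follows in (i) from the strict inequality $|h\bar N_j+h'\bar N_{j'}|<h+h'$ for $h,h'\in\{1,\dots,m\}$.
In (ii) it follows from $h(v)\ge2$, and in (iii) it is clear.
\end{proof}

\subsection{Functions that agree with $f_{P,n}$ on $O(n^2)$ points}

Let $\rho\ge2$ be an integer bounding the absolute values of the coordinates of all points of $X$ and of all $j$-points. Let $n\ge3\rho$.
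In this subsection $g$ is a $k$-threshold function on $Q_n^d$ that agrees with $f_{P,n}$ on $Q_{3\rho}^d$.
Implied constants may depend on the construction of $P$, but not on $n$ or $g$.

\begin{lemma}\label{lem:control}
The affine functions defining $g$ can be indexed as $\ell_j$, $j\in J$, and multiplied by positive numbers, so that the following holds.
\begin{enumerate}
\item[(i)] For each side $i$ we have $\ell_i=\kappa_i\Lambda_i+\tilde\varphi_i(y)+\theta_i(z,w)$, where $\kappa_i>0$ and $\theta_i$ is affine. The forms $\tilde\varphi_i$ and the constants $\theta_i(e_t,0)$ give a perturbation of the tests, and
$$
|\tilde\varphi_i(y)|\le\frac{\kappa_i}{10}|y|_\infty,\qquad
|\theta_i(z,w)|\le\frac{\kappa_i}{100}\bigl(1+|z|_1+K|h(z)|+|w|_1\bigr).
$$
\item[(ii)] For each $v\in V$ the number $A_v=-\ell_v(v,0)$ is positive. The gradient $G_v$ of $\ell_v$ with respect to $y$ has all entries of absolute value at least $1$, and
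$$
\ell_v=A_v(\Delta_v(z)-1)+G_v\cdot y+O(1+|z|_1+|w|_1).
$$
\end{enumerate}
\end{lemma}
\begin{proof}
The $k$ functions are nonnegative on $P$.
So none of them is negative at both points of a pair from Lemma \ref{lem:mid}.
For each of the $k$ indices $j$ choose a $j$-point outside $X$.
Some function is negative there, and different $j$ need different functions.
This indexes the functions by $J$.
For the same reason, $\ell_j$ is negative at \emph{every} $j$-point outside $X$.

(i) Write $\ell_i=\gamma(z)+\kappa\Lambda_i+\kappa'\mu_i+\tilde\varphi(y)$ with $\gamma$ affine and $\tilde\varphi$ linear.
Let $z\in U$, and let $y$ be $0$ or a unit vector on which $\varphi_i$ does not involve an unknown.
For large $C$, the point with $\Lambda_i=0$ and $\mu_i=-(\varphi_i(y)+c_i(z))/\varepsilon$ is an $i$-point in $X$, and decreasing $\mu_i$ by one gives an $i$-point outside $X$.
Hence $\kappa'>0$. After scaling to $\kappa'=\varepsilon$ we get
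$$
0\le\gamma(z)-c_i(z)+\tilde\varphi(y)-\varphi_i(y)<\varepsilon .
$$
So $0\le\gamma-c_i<\varepsilon$ on $U$, and $\tilde\varphi$ matches the numerical coefficients of $\varphi_i$ to within $\varepsilon$.
For distinct $t,t_1,t_2,t_3$ we have
\begin{equation}\label{eq:aff}
2e_t=(e_t+e_{t_1})+(e_t+e_{t_2})+(e_t+e_{t_3})-(e_t+e_{t_1}+e_{t_2}+e_{t_3}),
\end{equation}
which gives $|\gamma(e_t)-c_{it}|<2\varepsilon$.
If $\varphi_i=\pm(y_\beta-a_jy_\alpha)$, then the point with $y=\mp e_\alpha$, $\Lambda_i=0$ and $\mu_i=-(c_i(z)+2)/\varepsilon$ lies in $X$.
Hence $\tilde\varphi(\mp e_\alpha)>2-\varepsilon$.

Divide $\ell_i$ by the absolute value of its pivot coefficient, which lies in $(1-\varepsilon,1+\varepsilon)$, and put $\theta_i=\gamma+\kappa'\mu_i$.
Since $\mu_i$ vanishes at $z=e_t$, $w=0$, the choice of $\varepsilon$ shows that we obtain a perturbation.

By (\ref{eq:aff}) the set $U$ spans $\R^m$ affinely.
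So $|\theta_i|\le C_0(1+|z|_1+K|h(z)|+|w|_1)$, where $C_0$ does not depend on $C$, $K$ or $g$.
Let $\|\tilde\varphi\|\ge1$ be the sum of the absolute values of the coefficients of $\tilde\varphi$.
All integer points with $z\in U$, $\Lambda_i=1$, $\mu_i=0$ and $|y|_\infty\le C$ lie in $X$.
Therefore $\kappa\ge C\|\tilde\varphi\|-\gamma(z)\ge C\|\tilde\varphi\|/2$ for large $C$.
This gives both estimates.

(ii) Let $j\ne v$.
Two vertices of the Boolean cube have at most two common neighbours, so there is a $j$-point outside $X$ over a vertex that is not a neighbour of $v$.
By Lemma \ref{lem:mid}(ii), $\ell_j(v,0)\ge0$.
Since $g(v,0)=0$, we get $A_v>0$.

Let $G$ be the gradient of $\ell_v$ with respect to $x$, and let $z$ be a neighbour of $v$.
For integer $\zeta$ with $|\zeta|_\infty\le C$, we have $\ell_v(z,h(z)R_v+\zeta)\ge0$ if and only if $N_v\cdot\zeta\le0$.
Let $e_l$ be a unit vector of the $y$-space. One of $\pm e_l$ has positive inner product with $N_v$.
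Comparing it with $\pm\zeta$, we get
$$
|G\cdot\zeta|<|G\cdot e_l|\qquad\text{whenever } N_v\cdot\zeta=0,\ |\zeta|_\infty\le C .
$$
These vectors $\zeta$, together with $e_l$, span the $x$-space. So $|G|=O(|G\cdot e_l|)$ for each $l$.
Scale $\ell_v$ so that $\min_l|G\cdot e_l|=1$. Then $|G|=O(1)$.

For each neighbour $z$ of $v$, the function $\ell_v(z,\cdot)$ changes sign within a bounded set. Hence $\ell_v(z,0)=O(1)$.
The affine function $\ell_v(z,0)-A_v(\Delta_v(z)-1)$ vanishes at $v$ and is $O(1)$ at all $m$ neighbours of $v$.
So it is $O(1+|z|_1)$ everywhere.
\end{proof}

Lemma \ref{lem:control} does not yet prevent an inequality from cutting distant points of a test in which it should play no role.
The next lemma excludes this with $O(n)$ further points.
Let $o_i=e_t$ if $t$ is the home of the side $i$, and let $o_v=v$ for $v\in V$. Put
$$
T_n'=\{(o_j,0,b\,\mathbf{s}):\ j\in J,\ \mathbf{s}\in\{\pm1\}^{r+1},\ b=0,\dots,n\}.
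$$

\begin{lemma}\label{lem:home}
Suppose that $g$ also vanishes on $T_n'$. Then $\ell_j(o_j,0,y)<0$ for all $j\in J$ and $y\in Y_n$.
For $y\in Y_n$, we have $g(e_t,0,y)=1$ if and only if $t$ is not a home and $y$ solves the perturbed test $t$.
\end{lemma}
\begin{proof}
Say that $j$ is \emph{idle} at an odd vertex $o\ne o_j$ if $j\in V$, or $o\in V$, or $j$ is a side and $\lambda_j(o)=2$. In this case
\begin{equation}\label{eq:refl}
\ell_j(o_j,0,y)+\ell_j(o,0,y')\ge0\qquad\text{whenever }|y+y'|_\infty\le1 .
\end{equation}
In the first two cases this follows from Lemma \ref{lem:mid}(iii).
In the third case Lemma \ref{lem:control}(i) bounds the sum from below by $\kappa_j(-1+2-\frac1{10}-\frac4{100})$.
Note that every $j$ is idle at $o_{j'}$ for all $j'\ne j$.

We prove by induction on $b$ that $\ell_j(o_j,0,b\,\mathbf{s})<0$ for all $j$ and $\mathbf{s}$.
For $b=0$ this follows from Lemma \ref{lem:control}.
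Some $\ell_{j'}$ is negative at $(o_j,0,(b+1)\mathbf{s})$.
By induction it is also negative at $(o_{j'},0,-b\,\mathbf{s})$, so (\ref{eq:refl}) forces $j'=j$.

The case $b=n$ and convexity give the first claim.
By (\ref{eq:refl}), every function that is idle at $e_t$ is then positive on $\{e_t\}\times\{0\}\times Y_n$.
The second claim now follows from Lemma \ref{lem:control}(i).
\end{proof}

\begin{lemma}\label{lem:rest}
For all large $n$ there is a set $T_n''$ of $O(1)$ points, independent of $g$, with the following property.
If $g$ vanishes on $T_n'$, then every point of $M_1(g)\setminus(X\cup T_n'')$ has the form $(e_t,0,y)$.
\end{lemma}
\begin{proof}
Let $(z,w,y)\in M_1(g)\setminus X$, and take a guard $i$ with $N_i\cdot w\ge5|w|_1$.
By Lemma \ref{lem:home}, $\ell_i(z,w,y)>\ell_i(o_i,0,y)$. By Lemma \ref{lem:control}(i) this implies
\begin{equation}\label{eq:guard}
5|w|_1<(N_i\cdot R_i)h(z)+\lambda_i(z)+1+\frac{3+|z|_1+K|h(z)|+|w|_1}{100}.
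\end{equation}
In particular, $|w|_1=O(1+|z|_1)$.

Lemma \ref{lem:home} also gives $A_v>n|G_v|_1\ge n$.
Let $\delta(y)$ be the $\ell_1$-distance from $y$ to the nearest vertex of $Y_n$.
Then $G_v\cdot y\le n|G_v|_1-\delta(y)$. So $\ell_v(z,w,y)\ge0$ and Lemma \ref{lem:control}(ii) yield
\begin{equation}\label{eq:scaf}
A_v\Delta_v(z)\ge\delta(y)-O(1+|z|_1)\qquad(v\in V).
\end{equation}
For large $n$, this and Lemma \ref{lem:base}(i) show that $z=O(1)$, and hence $w=O(1)$.
If $\Delta_v(z)\le0$ for some $v$, then (\ref{eq:scaf}) also gives $\delta(y)=O(1)$.
Only $O(1)$ points satisfy these three bounds, and we let $T_n''$ consist of them.

Otherwise Lemma \ref{lem:base}(ii) applies.
Suppose that $z\in U'$, and choose $(z,x)\in M_1(g)\setminus X$ with $|x|_\infty$ minimal. Then $|x|_\infty>3\rho$.
Take $x'\in\{0,1\}^{r+3}$ congruent to $x$ modulo $2$.
Since $(z,x')\in X$, the integer point $(z,(x+x')/2)$ lies in $M_1(g)$.
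But $\rho<|(x+x')/2|_\infty<|x|_\infty$, which contradicts minimality.

So $h(z)\le0$ and $|z|_1\le2$.
Now (\ref{eq:guard}) gives $0.99K|h(z)|+4.99|w|_1<\lambda_i(z)+1.05$.
As $\lambda_i(z)\le4$ and $K$ is large, $h(z)=0$ and $z=e_t$.
Then $\lambda_i(z)\le2$, and so $w=0$.
\end{proof}

\subsection{The universality theorem}

\begin{theorem}\label{th:main}
Given $p$, one can compute numbers $d,k$ and a lattice polytope $P\subset\R^d$ such that $(P,k)$ is admissible and the following holds for all large $n$.
There are an injection $\iota$ from the vertices of $H_n(p)$ to $Q_n^d\setminus P$ and a set $T_n\subseteq Q_n^d$ of $O(n^2)$ points such that:
\begin{enumerate}
\item[(i)] for every edge $E$, the function $g_E$ with $M_1(g_E)=M_1(f_{P,n})\cup\iota(E)$ is $k$-threshold;
\item[(ii)] every $k$-threshold function that agrees with $f_{P,n}$ on $T_n$ is $f_{P,n}$ or one of the $g_E$.
\end{enumerate}
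Consequently,
$$
\tau(H_n(p))\le\sigma_k(P,n)\le\tau(H_n(p))+O(n^2),
$$
and for $q=1$ the same bounds hold for $s_k(P,n)$.
The numbers $d$ and $k$ depend only on $q,u,u'$ and a bound on the degree of $p$. The implied constants depend on $p$.
\end{theorem}
\begin{proof}
Take $\Sigma$ from Lemma \ref{lem:elem} and $P,k$ from Subsection 3.1.
The numbers of sides and tests do not depend on the constants in $\Sigma$, so neither do $d$ and $k$.
If $t$ is the $\nu$-th output, put $\iota(\nu,x_\nu)=(e_t,0,y)$, where $y_0=1$ and $(y_1,\dots,y_r)=\chi(x_\nu)+(3,\dots,3)$.

For large $n$, Lemma \ref{lem:elem}(ii) represents each edge by an $n$-solution with all entries at least $a_0$.
Lemma \ref{lem:exact} and Proposition \ref{prop:complete} then give (i).

Let $T_n$ consist of $Q_{3\rho}^d$, $T_n'$, $T_n''$, and all points $(e_t,0,y)$ such that $t$ is a check and $y\in Y_n$ lies in its plane.
Then $|T_n|=O(n^2)$.
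Let a $k$-threshold function $g$ agree with $f_{P,n}$ on $T_n$.
By Lemmas \ref{lem:home} and \ref{lem:rest}, the set $M_1(g)$ consists of $X$ and of the points $(e_t,0,y)$ given by the solutions in $Y_n$ of the perturbed checks and outputs.
Proposition \ref{prop:rigid} applies to this perturbation, and together with Lemma \ref{lem:elem}(i) it gives (ii).

By (i), every teaching set meets every set $\iota(E)$.
By (ii), the union of $T_n$ with the image of a vertex cover is a teaching set.
If $q=1$, then each $\iota(E)$ is a single point, which is essential by (i). Finally, $s_k(P,n)\le\sigma_k(P,n)$.
\end{proof}

\section{The cardinalities of teaching sets and of sets of essential points}

\subsection{The number of essential points}

Consider a formula in $n$ and $x\in\{-n,\dots,n\}^u$ built from polynomial equations and inequalities with integer coefficients, using conjunction, disjunction and existential quantifiers over $\Z$.
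Call it \emph{bounded} if, whenever it is true, it is true with witnesses of absolute value $n^{O(1)}$.

For $n\ge2$, the number of $x$ satisfying a bounded formula is a Diophantine counting function.
Indeed, inequalities can be removed by the four squares theorem, conjunctions by sums of squares, and disjunctions by products.
Each witness is a difference of two numbers with a fixed number of digits in base $n$.
Each coordinate of $x$ is uniquely a difference of two nonnegative integers with product zero.

We use the flatness theorem (see \cite{KL}): for each $d$ there is an integer $\omega$ such that every convex body without integer points in $\R^j$, $1\le j\le d$, has width at most $\omega$ with respect to some nonzero integer linear form.
The next lemma expresses the branching scheme of Lenstra \cite{Len} as a formula.

\begin{lemma}\label{lem:flat}
Fix the numbers of rows and columns of an integer system $Ax\le b$ whose solution set $W\subset\R^d$ is bounded.
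There is an existential formula in the entries of $A$ and $b$ that is true if and only if $W\cap\Z^d=\emptyset$.
When true, it has witnesses of absolute value $B^{O(1)}$, where $B\ge2$ bounds the absolute values of the entries.
\end{lemma}
\begin{proof}
Let $\Phi_{-1}(W)$ say that $\lambda A=0$ and $\lambda b<0$ for some integer row vector $\lambda\ge0$.
By Farkas' lemma this means that $W=\emptyset$, and Cramer's rule bounds $\lambda$.
For $j\ge0$, let $\Phi_j(W)$ say that there are $\pi\in\Z^d$ and $c\in\Z$ for which
$$
\Phi_{-1}(W\cap\{\pi x\le c-1\}),\qquad \Phi_{-1}(W\cap\{\pi x\ge c+\omega+1\}),
$$
and $\Phi_{j-1}(W\cap\{\pi x=c+i\})$ for $i=0,\dots,\omega$.
Clearly $\Phi_j(W)$ implies that $W$ has no integer point.
We prove the converse for $\dim W\le j$, with the bound on witnesses, by induction on $j$.
If $W=\emptyset$, take $\pi=0$ and $c=0$.
Otherwise the affine hull of $W$ is given by a subsystem $A'x=b'$. We choose $\pi$ as follows and put $c=\lceil\min_W\pi x\rceil$.

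If $A'x=b'$ has no integer solution, there is a rational $\lambda$ such that $\lambda A'$ is integral and $\lambda b'$ is not \cite[Corollary 4.1a]{Sch}.
We may reduce $\lambda$ modulo $1$ and take $\pi=\lambda A'$. All the sets in the definition of $\Phi_j(W)$ are then empty.

Otherwise apply the flatness theorem in the lattice of integer points of the affine hull.
It gives $\pi\in\Z^d$ that is not constant on $W$ and varies there by at most $\omega$.
All slices of $W$ by level sets of $\pi$ have smaller dimension than $W$.
Since $W$ contains a relative ball of radius $B^{-O(1)}$, the component of $\pi$ parallel to $W$ is $B^{O(1)}$.
Subtracting an integer combination of the rows of $A'$ gives the same bound for the orthogonal component.
Thus $\Phi_d$ is the required formula.
\end{proof}

\begin{theorem}\label{th:ess}
For every admissible pair $(P,k)$, the function $s_k(P,n)$ coincides for large $n$ with a Diophantine counting function.
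Conversely, for every Diophantine counting function $F$ there is an admissible pair $(P,k)$, in some dimension, such that $s_k(P,n)$ and $\sigma_k(P,n)$ both equal $F(n)+O(n^2)$.
\end{theorem}
\begin{proof}
The converse is Theorem \ref{th:main} with $q=1$.

For the first claim, let $X=P\cap\Z^d\subseteq Q_n^d$.
A point $x\in Q_n^d$ is essential if and only if the symmetric difference $X'$ of $X$ and $\{x\}$ is cut out of $Q_n^d$ by $k$ inequalities.
By Cramer's rule their coefficients can be taken to be integers of absolute value $n^{O(1)}$.
Let $W$ be the part of $[-n,n]^d$ that they define.

The set $\Z^d\setminus X'$ is the set of integer points of a union of $(2d)^{|X'|}$ possibly unbounded boxes.
A box is obtained by choosing, for each point of $X'$, a coordinate in which to exceed it or fall below it by at least one.
So $W\cap\Z^d=X'$ if and only if $X'\subset W$ and the intersection of $W$ with each box has no integer point.
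Since $|X'|\le|X|+1$, Lemma \ref{lem:flat} turns this into a bounded formula in $n$ and $x$.
\end{proof}

\begin{corollary}\label{cor:rates}
Each of the following behaviours is shared by $s_k(P,n)$ and $\sigma_k(P,n)$ for some admissible pair $(P,k)$:
\begin{enumerate}
\item[(i)] $\Theta(n^\alpha\log^\beta n)$, for any given rational $\alpha\ge2$ and integer $\beta\ge0$;
\item[(ii)] $\Theta(n^2)$ for prime $n$ and $\Theta(n^3)$ for composite $n$;
\item[(iii)] $n^{(3+\sqrt5)/2+o(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem \ref{th:ess} it suffices to give Diophantine counting functions with these properties. Such functions are closed under products.

(i) The condition $0\le x$, $x^j\le n$ has $\Theta(n^{1/j})$ solutions. The equation $x_1^2-2x_2^2=1$ has $\Theta(\log n)$ solutions in $[0,n]^2$.

(ii) Count the $x\in\{0,\dots,n\}^3$ with $x_3\,(n-(y_1+2)(y_2+2))=0$ for some $y_1,y_2\in\{0,\dots,n\}$.

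(iii) Take an elliptic curve of positive rank over $\mathbb{Q}$, in Weierstrass form.
For a rational point $A$ with abscissa $a/b$ in lowest terms, put $H(A)=1+a^2+b^2$.
The group of rational points is finitely generated, and $\log H=\hat h+O(1)$, where $\hat h$ is a positive definite quadratic form on its tensor product with $\R$ \cite[Chapter VIII]{Sil}.

Consider pairs $A,B$ with $(H(A)H(B))^3\le n$ such that $A$, $B$ and $A+B$ are affine points with distinct abscissas. There are $n^{o(1)}$ such pairs.
Count the $(x_1,x_2)$ for which $1\le x_1\le H(A)$ and $1\le x_2\le H(A+B)$ for one of them. Here $H(A+B)=O(n^{2/3})$.
This condition is a bounded formula, because addition is expressed by collinearity and lowest terms by B\'ezout's identity.

The form $a^2+(a+b)^2$ has largest eigenvalue $\lambda=(3+\sqrt5)/2$.
So $\hat h(A)+\hat h(A+B)\le\lambda(\hat h(A)+\hat h(B))$.
This is asymptotically attained, at every large scale, by $A=aG$ and $B=bG$, where $G$ has infinite order and $(a,b)$ is a rounded multiple of the eigenvector.
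Hence the count is $n^{\lambda/3+o(1)}$, and its cube is the required function.
\end{proof}

\subsection{Computing the teaching number}

\begin{theorem}\label{th:undec}
For every integer $\alpha\ge3$ there are $d$, $k$ and a computable sequence of lattice polytopes $P_c\subset\R^d$ with the following properties.
Each pair $(P_c,k)$ is admissible. Each function $\sigma_k(P_c,n)$ is either $\Theta(n^2)$ or $\Theta(n^\alpha)$. No algorithm decides from $c$ which case holds.
The same is true of $s_k(P_c,n)$.
\end{theorem}
\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there is an integer polynomial $\Psi(c,y)$ such that the set of natural $c$ for which $\Psi(c,y)=0$ is solvable in nonnegative integers is undecidable.
Apply Theorem \ref{th:main} with $q=1$, $u=\alpha$ and
$$
p=\Psi(c,y)\,(x_3^2+\dots+x_\alpha^2),
$$
where $x_1,\dots,x_\alpha$ are the coordinates of the single tuple.
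The numbers $d$ and $k$ do not depend on $c$.
For large $n$ the counting function is $(n+1)^\alpha$ if the equation is solvable, and $(n+1)^2$ otherwise.
\end{proof}

For fixed $d$ and $k$, all $k$-threshold functions on $Q_n^d$ can be listed in time polynomial in $n$, and so can the essential points of any one of them.
For $k=1$ this computes the teaching number.
Our last result shows how much harder the problem can become when essential points no longer suffice.

\begin{theorem}\label{th:nexp}
There is an admissible pair $(P,k)$ for which the following problem is NEXP-complete: given $n$ and $B$ in binary, decide whether $\sigma_k(P,n)\le B$.
In particular, $\sigma_k(P,n)$ cannot be computed in time polynomial in $\log n$, and it cannot be computed in time polynomial in $n$ unless $\mathrm{EXP}=\mathrm{NEXP}$.
\end{theorem}
\begin{proof}
A teaching set can be guessed and verified in time polynomial in $n$, so the problem is in NEXP.

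Gottesman and Irani \cite{GI} constructed a fixed set of $b$ tiles, with horizontal and vertical adjacency rules and one designated tile, for which the following problem is NEXP-complete: given $n$ in binary, can the $n\times n$ square be tiled with the designated tile in all four corners?

Take the pairs (cell, tile) as vertices.
Join two vertices by an edge if they place different tiles on one cell, or incompatible tiles on adjacent cells.
Add a one-element edge for each wrong tile on a corner cell.
The complement of a vertex cover has at most one vertex per cell, and it has exactly one per cell if and only if it is a valid tiling.
So the vertex cover number is $(b-1)n^2$ if a tiling exists, and it is larger otherwise.

Split the vertices into $q=2b$ parts by the tile and the chessboard colour of the cell.
Each edge meets each part at most once.
Add to each edge a new private vertex in every part that it misses. This does not change the vertex cover number.
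Take $(n+1)^3$ disjoint copies of the result.
A vertex of a given part is described by a cell, one of finitely many tags, and a copy index in $\{0,\dots,n\}^3$.
The edges are described by a fixed Boolean combination of linear conditions.
So, for large $n$ and up to isolated vertices, this hypergraph is $H_n(p)$ for a fixed $p$.

Let $(P,k)$ be given by Theorem \ref{th:main}. For all but finitely many $n$, a tiling exists if and only if
$$
\sigma_k(P,n)<(n+1)^3\bigl((b-1)n^2+1\bigr).
$$
This proves hardness. The last sentence of the theorem follows, since $\mathrm{P}\ne\mathrm{NEXP}$.
\end{proof}

\section{Open problems}

We have shown that, for suitable $d$ and $k$, the teaching sets of a single polytope can reproduce the vertex covers of any family $H_n(p)$, up to $O(n^2)$ points.

Our construction needs a large dimension and a number of inequalities exponential in it.
What are the smallest $d$ and $k$ for which Theorems \ref{th:undec} and \ref{th:nexp} hold?
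In particular, can the order of growth of $\sigma_2(P,n)$ be computed?

The error term hides all subquadratic behaviour.
Which subquadratic functions occur as $s_k(P,n)$ or $\sigma_k(P,n)$, and is it decidable whether $\sigma_k(P,n)$ is bounded?

Finally, Theorem \ref{th:ess} characterizes the numbers of essential points, but we have no converse for teaching numbers.
Is every function $\sigma_k(P,n)$ equal to $\tau(H_n(p))+O(n^2)$ for some $p$?

\end{document}
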